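# Averagedness of the Yosida Approximation: A Short Proof for Index $\gamma\ge 1$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives a short proof of the main theorem of Hannah, Ryu, and Yin [6, Theorem 1] at every index $\gamma$ for which that theorem is true, namely $\gamma\geq 1$. The theorem says that the Yosida approximation of a strongly monotone operator is cocoercive and averaged, with explicit constants. Our proof uses only the definitions and the identity $\|a\|^2-\|b\|^2=\langle a+b,a-b\rangle$.

The statement in [6] puts no restriction on $\gamma>0$, and **it is false for every $\gamma<1$**. We therefore prove it in the following form.

**Theorem 1** *Let $\mathbb H\neq\{0\}$ be a real Hilbert space, let $\sigma\ge0$ and $\gamma>0$, and set*

$$m=\frac{\sigma}{1+\sigma\gamma},\qquad \theta=\frac12(1-m).$$

*Let $C:\mathbb H\rightrightarrows\mathbb H$ be $\sigma$-strongly monotone, with Yosida approximation ${}^\gamma C$.*

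1. *For every $\gamma>0$, ${}^\gamma C$ is single-valued on its domain, $\gamma$-cocoercive, and $m$-strongly monotone.*
2. *If $\gamma\ge1$, then ${}^\gamma C$ is $1/\gamma$-cocoercive and $\theta$-averaged.*
3. *If $\gamma<1$, then both conclusions of part 2 fail for some linear $\sigma$-strongly monotone $C$.*

Part 2 is [6, Theorem 1], with the same constants. Part 1 contains the further properties listed in [6, Proposition 19]. The operator $C$ may be multi-valued and need not be maximal. The constants $\gamma$ and $m$ in part 1, and $\theta$ in part 2, are optimal. For $\gamma<1$, Section 5 determines which operators still satisfy the conclusions of part 2.

The proof in [6] uses the scaled relative graph (SRG), which is developed further in [8]. It needs the construction of the SRG, a conversion lemma, the SRG descriptions of three operator classes, four transformation rules, and the action of inversion on generalized circles.

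The shortest alternative we know for averagedness is to chain three existing results, which are stated for maximal or everywhere defined operators:

- The resolvent $J_{\gamma C}$ is $(1+\sigma\gamma)$-cocoercive [1, Proposition 23.13].
- Hence $I-J_{\gamma C}$ is $\alpha$-averaged with $\alpha=\frac1{2(1+\sigma\gamma)}$ [4, Lemma 3.4].
- Multiplying an $\alpha$-averaged operator by $\lambda=1/\gamma\le1$ gives a $(\lambda\alpha+\frac{1-\lambda}2)$-averaged operator [9, Corollary 2.7], and this constant simplifies to $\theta$.

Giselsson takes the first two steps in the proof of [4, Proposition 5.4], which covers $\gamma=1$; see also [2, Proposition 4.3]. Written out in full, the chain requires a resolvent estimate, a completion of the square, a triangle inequality, and a computation to match the constants.

In contrast, we estimate no intermediate operator and introduce no intermediate constant. The hypothesis and the conclusion are both inner-product inequalities, and their first factors are positive multiples of the *same vector*. It only remains to compare the second factors, which takes one line.

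This observation is our simplification, and the ingredients are classical. The change of variables in Section 3.1 is Minty's [7]. The $\gamma$-cocoercivity and its one-line proof are standard; see [1, Corollary 23.11]. Writing a disk condition as an inner product of two factors is the incremental sector condition of Zames [10], which is related to SRGs in [3]. Similar descriptions of averagedness appear in [2, Lemma 3.6] and [5, Proposition 2.6]. None of these results is assumed below.

## 2 Operators

We collect the definitions that the proof uses. General background can be found in [1].

**Multi-valued operators.** An operator $A:\mathbb H\rightrightarrows\mathbb H$ assigns a possibly empty set $Ax\subseteq\mathbb H$ to each $x\in\mathbb H$. Its domain is $\{x\mid Ax\ne\emptyset\}$. Sums and scalar multiples are taken pointwise, $I$ is the identity, and $x\in A^{-1}v$ means $v\in Ax$.

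**Increments.** An *increment* of $A$ is a pair

$$(d,u)=(x-x',\,v-v')\qquad\text{with } v\in Ax,\ v'\in Ax'.$$

For $\mu\ge0$ and $\beta>0$, the operator $A$ is

- *$\mu$-strongly monotone* if $\langle u,d\rangle\ge\mu\|d\|^2$,
- *$\beta$-cocoercive* if $\langle u,d\rangle\ge\beta\|u\|^2$,
- *nonexpansive* if $\|u\|\le\|d\|$,

in each case for all its increments. A cocoercive operator is single-valued on its domain, because $d=0$ forces $u=0$.

**Averaged operators.** For $\alpha\in(0,1)$, the operator $A$ is *$\alpha$-averaged* if $A=(1-\alpha)I+\alpha N$ with $N$ nonexpansive on the domain of $A$. The only candidate is $N=\frac1\alpha(A-(1-\alpha)I)$, so the definition says that

$$\|u-(1-\alpha)d\|\le\alpha\|d\|\qquad\text{for all increments }(d,u)\text{ of }A. \tag{1}$$

## 3 The Yosida Approximation

### 3.1 Definition and Increments

**Definition 1** For $\gamma>0$, the **resolvent** of $\gamma C$ and the **Yosida approximation** of $C$ of index $\gamma$ are

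$$J_{\gamma C}=(I+\gamma C)^{-1},\qquad {}^\gamma C=\frac1\gamma\,(I-J_{\gamma C}).$$

Both have the range of $I+\gamma C$ as their domain. Unwinding the definition gives

$$v\in{}^\gamma Cx\iff x-\gamma v\in J_{\gamma C}\,x\iff v\in C(x-\gamma v).$$

Taking differences,

$$(d,u)\text{ is an increment of }{}^\gamma C\iff(d-\gamma u,\,u)\text{ is an increment of }C. \tag{2}$$

### 3.2 An Example Calculation

*Example 1 (multiples of the identity)* For $c\ge\sigma$, the operator $C=cI$ is $\sigma$-strongly monotone, and

$${}^\gamma C=sI,\qquad s=\frac{c}{1+\gamma c}.$$

As $c$ runs through $[\sigma,\infty)$, the slope $s$ runs through $[m,1/\gamma)$. The operator $sI$ is

- $\mu$-strongly monotone if and only if $\mu\le s$,
- $\beta$-cocoercive if and only if $\beta s\le1$,
- $\alpha$-averaged if and only if $1-2\alpha\le s\le1$.

Taking $s=m$ shows that $m$ cannot be increased and $\theta$ cannot be decreased in Theorem 1. Letting $s\to1/\gamma$ shows that the cocoercivity constant $\gamma$ cannot be increased.

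## 4 Proving the Theorem with Inner Products

### 4.1 Proof of Theorem 1

*Proof* Let $(d,u)$ be an increment of ${}^\gamma C$, and put

$$p=d-\gamma u,\qquad w=u-\sigma p=(1+\sigma\gamma)(u-md). \tag{3}$$

By (2), $(p,u)$ is an increment of $C$, so $\langle u,p\rangle\ge\sigma\|p\|^2$. Therefore

$$\langle w,p\rangle\ge0\qquad\text{and}\qquad\langle w,u\rangle=\|w\|^2+\sigma\langle w,p\rangle\ge0. \tag{4}$$

Thus *$u-md$ has a nonnegative inner product with every nonnegative combination of $p$ and $u$.*

1. The inequality $\langle u,p\rangle\ge0$ reads $\langle u,d\rangle\ge\gamma\|u\|^2$. This is $\gamma$-cocoercivity, and it implies single-valuedness. The combination $d=p+\gamma u$ gives $\langle u-md,d\rangle\ge0$, which is $m$-strong monotonicity.

2. Let $\gamma\ge1$. Then $\gamma\ge1/\gamma$, so part 1 gives $1/\gamma$-cocoercivity. Also $0\le m<1$, so $\theta\in(0,\frac12]$. The combination $d-u=p+(\gamma-1)u$ gives
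$$0\le\langle u-md,\;d-u\rangle=\|\theta d\|^2-\|u-(1-\theta)d\|^2. \tag{5}$$
The equality holds because the two factors are the sum and the difference of $\theta d$ and $u-(1-\theta)d$. By (1), ${}^\gamma C$ is $\theta$-averaged.

3. Let $\gamma<1$. Then Example 1 allows a slope $s>1$, and such an $sI$ is neither $1/\gamma$-cocoercive nor averaged. □

For a concrete case of part 3, take $\sigma=1$, $\gamma=\frac12$, and $C=6I$. Then ${}^\gamma C=\frac32I$, whereas the unrestricted statement would make this operator $2$-cocoercive and $\frac16$-averaged.

### 4.2 Interpretation

*Remark 1 (where $\gamma\ge1$ enters)* An increment with $d\ne0$ contributes to the SRG the points $z\in\mathbb C$ with $|z|=\|u\|/\|d\|$ and $\operatorname{Re}z=\langle u,d\rangle/\|d\|^2$. The inequality $\langle u-ad,\,bd-u\rangle\ge0$ places these points in the disk with diameter $[a,b]$.

So the hypothesis $\langle w,p\rangle\ge0$ describes the disk on $[m,1/\gamma]$, and the conclusion (5) describes the disk on $[m,1]$. The first lies inside the second exactly when $\gamma\ge1$. This condition is missing from the containment asserted in the proof of [6, Proposition 19].

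*Remark 2 (the proof as one identity)* Substituting $d-u=(1+\sigma(\gamma-1))p+(\gamma-1)w$ into the equality in (5) gives, for every $\gamma>0$,

$$\|\theta d\|^2-\|u-(1-\theta)d\|^2=2\theta\,\langle w,p\rangle+\frac{\gamma-1}{1+\sigma\gamma}\,\|w\|^2. \tag{6}$$

For $\gamma\ge1$, the right side is a positive multiple of the hypothesis plus one square.

No other multiple works. Suppose the left side minus $\lambda\langle w,p\rangle$ is nonnegative for all $d,u\in\mathbb H$. The map $(d,u)\mapsto(p,w)$ is a bijection of $\mathbb H^2$. For fixed $w\neq0$, the difference is affine in $p$ with gradient $(2\theta-\lambda)w$, so $\lambda=2\theta$. Hence (6) is the only way to write the conclusion as a multiple of the hypothesis, for the same increment, plus a nonnegative form.

## 5 Small Indices

The same computation shows what survives when $\gamma<1$. First, averagedness can be restored at any index by scaling.

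**Proposition 1** *Let $C$ be $\sigma$-strongly monotone and let $0<t\le\gamma$. Then $t\,{}^\gamma C$ is $\frac12(1-tm)$-averaged.*

*Proof* Put $\alpha=\frac12(1-tm)$. This lies in $(0,\frac12]$ because $0\le tm\le\gamma m<1$. Let $(d,u)$ be an increment of ${}^\gamma C$. Statements (3) and (4) hold for all $\gamma>0$, and $d-tu=p+(\gamma-t)u$ is a nonnegative combination of $p$ and $u$. Hence

$$0\le t\,\langle u-md,\;d-tu\rangle=\|\alpha d\|^2-\|tu-(1-\alpha)d\|^2.$$

This is (1) for $t\,{}^\gamma C$. □

The range of $t$ cannot be enlarged, since for $t>\gamma$ Example 1 allows $ts>1$.

Without scaling, each conclusion of Theorem 1, part 2, is equivalent to an additional assumption on $C$.

**Proposition 2** *Let $C$ be $\sigma$-strongly monotone and let $0<\gamma<1$.*

1. *${}^\gamma C$ is $1/\gamma$-cocoercive if and only if $C$ is $(1/\gamma-\gamma)$-cocoercive.*
2. *Suppose $\sigma(1-\gamma)<1$, which is exactly the condition for $\theta\in(0,1)$. Then ${}^\gamma C$ is $\theta$-averaged if and only if $C-\sigma I$ is $\frac{1-\gamma}{1-\sigma(1-\gamma)}$-cocoercive.*

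*Proof* Let $(d,u)$ run through the increments of ${}^\gamma C$. By (2) and (3), $(p,u)$ then runs through the increments of $C$, and $(p,w)$ through those of $C-\sigma I$.

1. Since $d=p+\gamma u$,
$$\langle u,d\rangle-\tfrac1\gamma\|u\|^2=\langle u,p\rangle-\left(\tfrac1\gamma-\gamma\right)\|u\|^2.$$
Nonnegativity of the two sides defines the two properties.

2. We have $2\theta(1+\sigma\gamma)=1-\sigma(1-\gamma)>0$. So (6) is nonnegative if and only if
$$\langle w,p\rangle\ge\frac{1-\gamma}{1-\sigma(1-\gamma)}\,\|w\|^2.$$
The claim follows from (1). □

## References

Statement numbers refer to the arXiv version where one is listed.

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
2. Bauschke, H.H., Moursi, W.M., Wang, X.: Generalized monotone operators and their averaged resolvents. arXiv:1902.09827 (2019)
3. Chaffey, T., Forni, F., Sepulchre, R.: Graphical nonlinear system analysis. arXiv:2107.11272 (2021)
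4. Giselsson, P.: Tight global linear convergence rate bounds for Douglas–Rachford splitting. arXiv:1506.01556 (2015)
5. Giselsson, P., Moursi, W.M.: On compositions of special cases of Lipschitz continuous operators. arXiv:1912.13165 (2019)
6. Hannah, R., Ryu, E.K., Yin, W.: Scaled relative graph. Manuscript, University of California, Los Angeles (October 10, 2016)
7. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Mathematical Journal **29**(3), 341–346 (1962)
8. Ryu, E.K., Hannah, R., Yin, W.: Scaled relative graph: nonexpansive operators via 2D Euclidean geometry. arXiv:1902.09788 (2019)
9. Song, S., Wang, X.: On Bauschke–Bendit–Moursi modulus of averagedness and classifications of averaged nonexpansive operators. arXiv:2507.19533 (2025)
10. Zames, G.: On the input-output stability of time-varying nonlinear feedback systems, Part I: Conditions derived using concepts of loop gain, conicity, and positivity. IEEE Transactions on Automatic Control **11**(2), 228–238 (1966)
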